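\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amssymb, amsmath}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\PP}{{\sf P}}
\newcommand{\E}{{\sf E}}
\newcommand{\I}{\mathbb{I}}

\title{On asymptotic normality of random sums with one-sided drift:
a criterion in terms of Brownian first passage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small

{\bf Abstract.} We give necessary and sufficient conditions for the
asymptotic normality of non-randomly centered random sums of
independent, asymptotically negligible, not necessarily identically
distributed summands with an independent index. The structural
assumption is one-sided: the truncated means are bounded below by a
fixed multiple of the truncated variances (for example, they are
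nonnegative). The sums are asymptotically standard normal if and only
if large summands disappear and the variance and centered mean
accumulated up to the index are asymptotically distributed as
$(1-\tau,W(\tau))$. Here $\tau$ is the first passage time of a Wiener
process $W$ across an explicit boundary built from the summands. In
particular, the index need be neither relatively stable nor
asymptotically normal. For random vectors with nonnegative truncated
means, a normal limit allows the randomness of the index to survive
in at most one direction. For other limit laws we assume, besides the
one-sided condition, that the non-random sums are approximately
normal. We then invert the transfer theorem when the boundaries
converge, and show that non-centered sums converge to a normal
variance-mean mixture only if the accumulated mean is asymptotically
affine in the accumulated variance.

}

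\section{Introduction}

Sums of a random number of independent terms describe aggregate
claims, price increments over a fixed period, and statistics computed
from samples whose size is not fixed in advance \cite{GK1996}. The
oldest question about such sums is when they are asymptotically
normal after {\it non-random} centering and scaling. For identically
distributed summands with non-zero mean, Robbins \cite{Robbins}
obtained the normal limit for indexes that are relatively stable and
themselves asymptotically normal. Necessary and sufficient conditions
for identically distributed summands were later given in
\cite{FT, FKT}.

For non-identically distributed summands, general limit theorems can
be found in \cite{Szasz, KK1990, KR}. Korolev and Zeifman \cite{KZ}
proved a transfer theorem together with a partial inverse. Under
their coherency and compactness conditions, random sums converge to
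$Z$ if and only if the random scale and location generated by the
index approach the class $\mathcal{W}(Z|Y)$ of all pairs that
represent $Z$ as a scale-location mixture of a given variable $Y$.
This class is defined implicitly, and it is large even if both $Y$
and $Z$ are normal, because normal scale-location mixtures are not
identifiable \cite{Teicher}. An explicit criterion was obtained in
\cite{KZ} for non-centered sums that satisfy the random Lindeberg
condition and whose means $\mu_{n,j}$ are exactly proportional to
their variances $\sigma_{n,j}^2$. In that case the identifiability of
variance-mean mixtures \cite{Korolev2013} applies.

Here we allow arbitrary centering and replace proportionality by the
inequality
$$
\mu_{n,j}\ge-\lambda\sigma_{n,j}^2,\ \ \ n,j\ge1,\eqno(1)
$$
where $\lambda\ge0$ is a constant and the scaling is included in the
summands. Condition (1) covers all arrays with nonnegative means and
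all arrays with bounded ratios $\mu_{n,j}/\sigma_{n,j}^2$. Plot the
centered mean of the first $k$ summands against their variance $u$,
and call the resulting curve $m_n(u)$. Let $\tau_n$ be the first time
$t$ at which a Wiener process satisfies $W(t)\ge m_n(1-t)$. Our main
result is that, for asymptotically negligible summands satisfying
(1), the random sums are asymptotically standard normal if and only
if a Lindeberg-type condition holds and the point of the curve
selected by the index is asymptotically distributed as
$(1-\tau_n,W(\tau_n))$. With truncated moments in (1), no moment
assumptions are needed. The condition of Robbins corresponds to a
non-random passage time. A single change in the mean of the summands
already produces indexes of a quite different kind. We do not treat
means of arbitrary sign and size: without (1) no criterion of this
form is possible (Remark 3).

Several ingredients have predecessors. The requirement that a normal
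mixture be normal is Wald's exponential identity, which is a known
integral equation for first passage laws \cite{Peskir}. Uniqueness
for this equation with a continuous boundary was studied in
\cite{CFH}. This is the closest antecedent of part (iii) of Theorem
1, where the boundary may have jumps and infinite values. Lemma 1 is
a form of backward uniqueness for the heat equation on a half-line
(cf.\ \cite{MZ}). The identifiability of infinite normal
scale-location mixtures is studied in \cite{BK, NN}, and
obstructions to it arising from differential equations in
\cite{LBRH}. The random limit laws used in Lemma 5 are familiar from
the theory of exchangeable summands \cite{FLR}. We know of no earlier
appearance of first passage laws in a criterion for the convergence
of random sums with independent indexes.

Section 2 contains notation and three lemmas. In Section 3 we describe
the mixing laws carried by a curve and invert the transfer theorem
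for general randomly indexed sequences. The criteria of asymptotic
normality and an example are in Section 4. Section 5 deals with random
vectors. In Section 6 we return to variance-mean mixtures and show
that, for non-centered sums satisfying (1) and a coherency condition,
an asymptotic form of the proportionality assumed in \cite{KZ} is
necessary.

\section{Notation. Auxiliary results}

We write $\Law(X)$ for the law of $X$, $\Longrightarrow$ for weak
convergence and $\I$ for indicators. The normal law with mean $v$ and
variance (or covariance matrix) $u$, possibly degenerate, is
$\N(v,u)$. The standard normal distribution function is $\Phi$, and
$W$ is a standard Wiener process. The L\'evy distance on the line is
$L_1$, and the L\'evy--Prokhorov distance in the plane is $L_2$. A
signed measure {\it vanishes on} a set if it is zero on all Borel
subsets of that set.

The first two lemmas are stated in $\R^d$ for use in Section 5. Let
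$\Sigma(u)$, $u\ge0$, be a continuous family of symmetric $d\times d$
matrices such that $\Sigma(0)=0$ and $\Sigma(u)-\Sigma(s)$ is
nonnegative definite for $s<u$. Outside Section 5 the lemmas are
applied with $d=1$ and $\Sigma(u)=u$. For a finite signed measure
$\rho$ on $\mathbb{H}=[0,\infty)\times\R^d$ and $r\ge0$ put
$$
\M\rho=\int\N\big(v,\Sigma(u)\big)\,\rho(du,dv),\ \ \
\rho_r=\int_{u>r}\N\big(v,\Sigma(u)-\Sigma(r)\big)\,\rho(du,dv).\eqno(2)
$$
On probability laws the mixing map $\M$ is weakly continuous, as is
seen from characteristic functions.

\smallskip

{\sc Lemma 1}. {\it Let $\M\rho=0$, $r\ge0$, $\lambda\ge0$, $a\in\R$
and $\theta\in\R^d$. Assume that
$$
\theta^\top v\le a+\lambda\,\theta^\top\big(\Sigma(r)-\Sigma(u)\big)\theta
$$
for $|\rho|$-almost all $(u,v)$ with $u\le r$. Then $\rho_r$ vanishes
on $\{x:\theta^\top x>a\}$.}

\smallskip

{\sc Proof}. Fix $t\in\R^d$, write $\Delta=\Sigma(r)-\Sigma(u)$ and
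define
$$
F(z)=-e^{-iza}\int_{u\le r}\exp\Big\{i(t+z\theta)^\top v+
\tfrac12(t+z\theta)^\top\Delta(t+z\theta)\Big\}\,\rho(du,dv).
$$
Since $\M\rho=0$, for real $z$ we have
$F(z)=\int e^{iz(\theta^\top x-a)}e^{it^\top x}\rho_r(dx)$. Thus on
the real axis $F$ is bounded, and it is the Fourier transform of the
image $\kappa$ of the measure $e^{it^\top x}\rho_r(dx)$ under the map
$x\mapsto\theta^\top x-a$.

Let $z=p-iq$ with $q\ge0$. The modulus of the integrand, with the
factor $e^{-iza}$ included, is at most
$$
\exp\big\{t^\top\Sigma(r)t+\theta^\top\Delta\theta\,
(\lambda q+p^2-q^2/2)\big\}.
$$
Hence $F$ is analytic in the lower half-plane, continuous in its
closure, and $|F(z)|\le Ce^{C|z|^2}$ there. In the sector
$|p|\le q/2$ it is bounded, because $\lambda q-q^2/4\le\lambda^2$.
The two remaining sectors have opening $\arctan2<\pi/2$. By the
Phragm\'en--Lindel\"of theorem, $F$ is bounded in the whole lower
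half-plane.

If $g$ is smooth with compact support in $(0,\infty)$, then
$\widetilde g(z)=\int e^{-izy}g(y)dy$ is $O(|z|^{-2})$ in that
half-plane. Cauchy's theorem gives
$2\pi\int g\,d\kappa=\int_{\R}F(z)\widetilde g(z)dz=0$. So $\kappa$
vanishes on $(0,\infty)$, whence
$\int_{\theta^\top x>a}e^{it^\top x}\rho_r(dx)=0$. Since $t$ is
arbitrary, the lemma follows.

\smallskip

Under $\PP_{u,v}$ let $\xi(s)$, $0\le s\le u$, be the continuous
Gaussian process with independent increments that starts at
$\xi(u)=v$ and runs {\it towards $s=0$}, with
$\Law(\xi(s))=\N(v,\Sigma(u)-\Sigma(s))$. For $d=1$ and $\Sigma(u)=u$
this is $\xi(s)=v+W(u-s)$. Then
$\rho_r(B)=\int_{u>r}\PP_{u,v}(\xi(r)\in B)\,d\rho$. The next lemma
allows us to discard the paths that visit a region where these
measures vanish.

\smallskip

{\sc Lemma 2}. {\it For each rational $s>0$ let $\Omega_s$ be a Borel
set on which $\rho_s$ vanishes. Let $E_r$ be the event that
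$\xi(s)\notin\Omega_s$ for all rational $s\in(r,u)$. Then for all
$r\ge0$ and all Borel sets $B$}
$$
\rho_r(B)=\int_{u>r}\PP_{u,v}\big(\xi(r)\in B,\ E_r\big)\,\rho(du,dv).\eqno(3)
$$

{\sc Proof}. Let $D$ be a finite set of rationals greater than $r$.
For $s\in D$ put
$$
h_s(x)=\PP_{s,x}\big(\xi(r)\in B,\ \xi(s')\notin\Omega_{s'}
\text{ for all }s'\in D,\ s'<s\big).
$$
Decompose according to the smallest $s\in D$ with
$\xi(s)\in\Omega_s$. By the Markov property,
$$
\int_{u>r}\PP_{u,v}\big(\xi(r)\in B,\ \xi(s)\in\Omega_s
\text{ for some }s\in D,\ s<u\big)\,d\rho
=\sum_{s\in D}\int_{\Omega_s}h_s\,d\rho_s=0.
$$
Now let $D$ increase to the set of all rationals greater than $r$.
Dominated convergence gives (3).

\smallskip

Let $d=1$ and fix $\lambda\ge0$. A {\it profile} is a function
$m:[0,\infty)\to[-\infty,\infty]$ such that $m(0)=-\infty$ and
$m(u)+\lambda u$ is nondecreasing and left-continuous. Its {\it curve}
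is the closed set
$$
\Gamma(m)=\{(u,v)\in\mathbb{H}:\ m(u)\le v\le m(u+)\}.
$$
Every $(u,v)\in\Gamma(m)$ satisfies
$$
v\le m(s+)+\lambda(s-u)\ \text{ for }s\ge u,\ \ \ \
m(s+)\le v+\lambda(u-s)\ \text{ for }s<u.\eqno(4)
$$

Let $(U,V)$ have a law $H$ on $\mathbb{H}$ and be independent of $W$.
Put
$$
\tau=\inf\{t\ge0:\ V+W(t)\ge m(U-t)\},\ \ \
T_mH=\Law\big(U-\tau,\ V+W(\tau)\big).\eqno(5)
$$
We call $T_mH$ the {\it first passage law}. The set $\{v\ge m(u)\}$
is closed and contains the line $u=0$. So $\tau\le U$ is a stopping
time and $V+W(\tau)\ge m(U-\tau)$. Since $\M H=\Law(V+W(U))$, the
strong Markov property gives
$$
\M T_mH=\M H.\eqno(6)
$$
If $V\le m(U+)$ almost surely, then $T_mH$ is carried by $\Gamma(m)$.
This is clear on $\{\tau=0\}$, and on $\{\tau>0\}$ it follows by
letting $t\uparrow\tau$ in the inequality $V+W(t)<m(U-t)$. We denote
by $\delta$ the unit mass at the point $(1,0)$, so that
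$\M\delta=\N(0,1)$.

For profiles with the same $\lambda$, we write $m_n\to m$ if
$m_n(u)\to m(u)$ at every $u>0$ with $m(u)=m(u+)$. By Helly's theorem,
every sequence of profiles has a convergent subsequence.

\smallskip

{\sc Lemma 3}. {\it Let $m_n\to m$. If laws $G_n$ are carried by
$\Gamma(m_n)$ and $G_n\Longrightarrow G$, then $G$ is carried by
$\Gamma(m)$. Moreover, $T_{m_n}\delta\Longrightarrow T_m\delta$.}

\smallskip

{\sc Proof}. If $u_n\to u$, comparison with continuity points on
either side of $u$ gives
$$
m(u)\le\liminf_n m_n(u_n)\le\limsup_n m_n(u_n+)\le m(u+).\eqno(7)
$$
Every point of the support of $G$ is a limit of points of
$\Gamma(m_n)$, so the first assertion follows.

Define $\tau_n$ and $\tau$ by (5) with $(U,V)=(1,0)$, the profiles
$m_n$ and $m$, and the same $W$. By (7), every limit point $t$ of
$\{\tau_n\}$ satisfies $W(t)\ge m(1-t)$. Hence
$\liminf\tau_n\ge\tau$, which suffices if $\tau=1$. If $\tau<1$, then
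almost surely there are arbitrarily small $s>0$ with
$$
W(\tau+s)>W(\tau)+\lambda s\ge m(1-\tau-s).
$$
The first inequality holds on an open set of $s$, so we may take
$1-\tau-s$ to be a continuity point of $m$. Then $\tau_n\le\tau+s$ for
large $n$. Thus $\tau_n\to\tau$ almost surely, and the lemma follows.

\section{The structure of mixing laws. Inversion of the transfer theorem}

{\sc Theorem 1}. {\it Let $m$ be a profile.

\noindent $(i)$ If probability laws $G$ and $G'$ are carried by
$\Gamma(m)$ and $\M G=\M G'$, then $G=G'$.

\noindent $(ii)$ If a law $H$ is carried by $\{v\le m(u+)\}$, then
$T_mH$ is the only law on $\Gamma(m)$ with the mixture $\M H$.

\noindent $(iii)$ A law $G$ on $\Gamma(m)$ satisfies $\M G=\N(0,1)$ if
and only if $m(1+)\ge0$ and $G=T_m\delta$.}

\smallskip

{\sc Proof}. $(i)$ Put $\rho=G-G'$ and $\Omega_s=(m(s+),\infty)$. By
the first inequality in (4) and Lemma 1, $\rho_s$ vanishes on
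$\Omega_s$. (If $m(s+)=-\infty$, the lemma applies with every $a$.)

Let $(u,v)\in\Gamma(m)$ and $u>r$. Almost surely
$W(u-s)>\lambda(u-s)$ for some rational $s\in(r,u)$. By the second
inequality in (4), $\PP_{u,v}(E_r)=0$. Lemma 2 now shows that
$\rho_r=0$ for all $r\ge0$.

It follows that for every real $t$ the complex measure
$B\mapsto\int_{u\in B}e^{itv-ut^2/2}d\rho$ is zero on all sets
$(r,\infty)$. It is also zero on $[0,\infty)$, so it is the zero
measure. Integrating $e^{ut^2/2}\I(u\le r)$ against it, we get
$\int_{u\le r}e^{itv}d\rho=0$ for all $r$ and $t$. Hence $\rho=0$.

$(ii)$ This follows from $(i)$ and (6).

$(iii)$ In view of $(ii)$, it suffices to show that $\M G=\N(0,1)$
implies $m(1+)\ge0$. Suppose that $m(1+)<0$ and put $\rho=\delta-G$.
For $s<1$ the part of $\rho$ in $\{u\le s\}$ is carried by
$\Gamma(m)$, so $\rho_s$ again vanishes on $(m(s+),\infty)$. For all
$s<1$ close to $1$ this half-line contains a fixed neighborhood of
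zero. On the other hand, as $s\uparrow1$, the measures $\rho_s$
converge weakly to $\rho_1+\rho(\{1\}\times\cdot\,)$. Here $\rho_1$ is
absolutely continuous and $(1,0)\notin\Gamma(m)$, so the limit has a
unit atom at zero. This contradiction completes the proof.

\smallskip

Now let $S_{n,k}$, $n\ge1$, $k\ge0$, be arbitrary random variables.
Let $N_n$ be a nonnegative integer random variable independent of the
$n$th row, and let $c_n\in\R$. Scaling constants are included in
$S_{n,k}$. Given numbers $u_{n,k}\ge0$ and $v_{n,k}\in\R$, put
$$
Z_n=S_{n,N_n}-c_n,\ \ \ U_n=u_{n,N_n},\ \ \ V_n=v_{n,N_n},\ \ \
G_n=\Law(U_n,V_n).
$$
Our $U_n$ plays the role of a variance; it is the square of the
variable denoted by $U_n$ in \cite{KZ}. We assume that there are
profiles $m_n$, with $\lambda$ independent of $n$, such that
$$
(u_{n,k},v_{n,k})\in\Gamma(m_n)\ \text{ for all }n,k.\eqno(8)
$$
If $u_{n,k}$ and $v_{n,k}+\lambda u_{n,k}$ are nondecreasing in $k$,
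then (8) holds with
$$
m_n(u)=\sup\big\{v_{n,k}-\lambda(u-u_{n,k}):\ k\ge0,\ u_{n,k}<u\big\},
\ \ \ \sup\emptyset=-\infty.\eqno(9)
$$

We use the {\it coherency condition} in the form
$$
\lim_{n\to\infty}\E\,\varepsilon_{n,N_n}=0,\ \ \text{ where }\
\varepsilon_{n,k}=L_1\big(\Law(S_{n,k}-c_n),\,\N(v_{n,k},u_{n,k})\big).\eqno(10)
$$
It follows from the coherency condition of \cite{KZ} with standard
normal $Y$, because $L_1$ is at most the uniform distance, which is
invariant under shifts and scaling. Finally, the {\it first passage
condition} is
$$
\lim_{n\to\infty}L_2\big(\Law(U_n,V_n),\,
\Law(1-\tau_n,W(\tau_n))\big)=0,\eqno(11)
$$
where $\tau_n=\inf\{t\ge0:W(t)\ge m_n(1-t)\}$. The second law in (11)
is $T_{m_n}\delta$. It does not depend on the index.

\smallskip

{\sc Lemma 4}. {\it Under $(8)$, condition $(11)$ holds if and only
if $\{G_n\}$ is tight and each of its limit points $G$ satisfies
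$\M G=\N(0,1)$.}

\smallskip

{\sc Proof}. The laws $T_{m_n}\delta$ are tight, since
$\E W(\tau_n)^2\le1$, and they have the mixture $\N(0,1)$ by (6). This
gives the ``only if'' part. Conversely, from any subsequence choose a
further one along which $G_n\Longrightarrow G$ and $m_n\to m$. By
Lemma 3 and Theorem 1$(iii)$, $G=T_m\delta$. By Lemma 3 this is also
the limit of $T_{m_n}\delta$. So (11) holds.

\smallskip

{\sc Theorem 2}. {\it Assume $(8)$ and $(10)$.

\noindent $(i)$ $\Law(Z_n)\Longrightarrow\N(0,1)$ if and only if
$(11)$ holds.

\noindent $(ii)$ If $m_n\to m$, then $Z_n$ converges in distribution
if and only if $G_n$ converges weakly to some law $G$. The limit law
of $Z_n$ is then $\M G$.

\noindent $(iii)$ If $m_n\to m$ and a law $H$ is carried by
$\{v\le m(u+)\}$, then $\Law(Z_n)\Longrightarrow\M H$ if and only if
$G_n\Longrightarrow T_mH$.}

\smallskip

{\sc Proof}. Averaging over $N_n$ the inequalities that define $L_1$,
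we get
$$
L_1\big(\Law(Z_n),\M G_n\big)\le\epsilon+\PP(\varepsilon_{n,N_n}\ge\epsilon),
\ \ \ \epsilon>0.
$$
So by (10) we may replace $\Law(Z_n)$ by $\M G_n$. If $|v|>R$ or
$u>4R^2$, then $\N(v,u)$ gives mass at least $\frac12$ to the
complement of $[-R,R]$. Hence tightness of $\{\M G_n\}$ implies
tightness of $\{G_n\}$. Consequently,
$\Law(Z_n)\Longrightarrow F$ if and only if $\{G_n\}$ is tight and
all its limit points have the mixture $F$.

Now $(i)$ is Lemma 4. If $m_n\to m$, then all limit points are carried
by $\Gamma(m)$ by Lemma 3. So $(ii)$ and $(iii)$ follow from parts
$(i)$ and $(ii)$ of Theorem 1. This proves the theorem.

\smallskip

{\sc Remark 1}. Theorem 4 of \cite{KZ} is the case
$m_n(u)=\alpha_nu$, $u>0$, of part $(ii)$. Parts $(i)$ and $(iii)$
identify the accompanying pairs whose existence is required in
Theorems 2 and 3 of \cite{KZ}.

\section{Criteria of asymptotic normality for random sums}

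Let $S_{n,k}=X_{n,1}+\ldots+X_{n,k}$ and $S_{n,0}=0$, where
$N_n,X_{n,1},X_{n,2},\ldots$ are independent for each $n$. We no
longer assume coherency. We require only that the summands be
asymptotically negligible: for every $\epsilon>0$
$$
\max_{j\le N_n}\PP(|X_{n,j}|>\epsilon)\longrightarrow0\ \text{ in probability}.\eqno(12)
$$
Let $\mu_{n,j}$ and $\sigma_{n,j}^2$ be the mean and the variance of
$X_{n,j}\I(|X_{n,j}|\le1)$, and put
$$
u_{n,k}=\sum\nolimits_{j\le k}\sigma_{n,j}^2,\ \ \
v_{n,k}=\sum\nolimits_{j\le k}\mu_{n,j}-c_n.\eqno(13)
$$
Under (1), relation (8) holds with the profiles (9).

\smallskip

{\sc Theorem 3}. {\it Assume $(12)$, and let the truncated moments
satisfy $(1)$. Let $c_n$ be arbitrary real numbers. Then
$\Law(S_{n,N_n}-c_n)\Longrightarrow\N(0,1)$ if and only if the first
passage condition $(11)$ holds and, for every $\epsilon>0$,}
$$
\sum\nolimits_{j\le N_n}\PP(|X_{n,j}|>\epsilon)\longrightarrow0\ \text{ in probability}.\eqno(14)
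$$

The theorem follows at once from Lemma 4 and the next lemma. We state
that lemma for summands and centering constants in $\R^d$, so that
$\sigma_{n,j}^2$, $u_{n,k}$ and $U_n$ are covariance matrices. The
identity matrix is denoted by $I$.

\smallskip

{\sc Lemma 5}. {\it Assume $(12)$. Then
$\Law(Z_n)\Longrightarrow\N(0,I)$ if and only if $(14)$ holds, the
pairs $(U_n,V_n)$ are tight, and each of their limits in distribution
$(U,V)$ along a subsequence satisfies $\E\,\N(V,U)=\N(0,I)$.}

\smallskip

{\sc Proof}. We use three standard facts.

(A) Let (12) hold for non-random indexes $k_n$. Then every limit law
of $S_{n,k_n}-c_n$ is infinitely divisible. These sums converge to
$\N(v,u)$ if and only if (14) holds for $k_n$ and
$(u_{n,k_n},v_{n,k_n})\to(u,v)$. See \cite[Chapters 5 and
15]{Kallenberg}; the constant $-c_n$ can be split into many small
non-random summands.

(B) An infinitely divisible law $Q$ with
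$\int e^{|x|^2/4}Q(dx)<\infty$ is normal, possibly degenerate
\cite[Theorem 26.1]{Sato}.

(C) Let $\Psi_n$ be maps into a Polish space such that the sequence
$\Psi_n(N_n)$ is tight. Then every subsequence has a further
subsequence along which copies of the $N_n$ can be defined on one
probability space so that $\Psi_n(N_n)$ converges almost surely. To
see this, apply the theorems of Prokhorov and Skorokhod, and then draw
$N_n$ from its conditional law given $\Psi_n(N_n)$. Passing to such
copies is harmless, since our assertions involve only the individual
laws of the $N_n$.

{\it ``Only if'' part}. Let $Q_n$ be the random law obtained by
substituting $k=N_n$ in $\Law(S_{n,k}-c_n)$. The mean measures
$\E Q_n=\Law(Z_n)$ are tight. By Markov's inequality, the $Q_n$ are
therefore tight as random elements of the space of probability laws.
By (C), passing to a further subsequence of any given one, we may
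assume that almost surely $Q_n\Longrightarrow Q$ and the convergence
in (12) holds for $\epsilon=1,\frac12,\frac13,\ldots$

By (A), $Q$ is almost surely infinitely divisible. Bounded convergence
gives $\E Q=\N(0,I)$, so $\E\int e^{|x|^2/4}Q(dx)<\infty$. By (B),
$Q=\N(V,U)$ for some random $U$ and $V$. Applying (A) again, we get
$(U_n,V_n)\to(U,V)$ and the convergence in (14), both almost surely.
Since the initial subsequence was arbitrary, all three assertions
follow.

{\it ``If'' part}. By (C) we may assume, along a further subsequence,
that almost surely $(U_n,V_n)\to(U,V)$ and the sums in (14) tend to
zero for $\epsilon=1,\frac12,\ldots$ Then
$Q_n\Longrightarrow\N(V,U)$ almost surely by (A). Taking expectations
gives $\Law(Z_n)\Longrightarrow\N(0,I)$. This proves the lemma and
Theorem 3.

\smallskip

For standardized sums the criterion takes the Lindeberg--Feller form.

\smallskip

{\sc Theorem 4}. {\it Let the real summands $X_{n,j}$ have finite
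variances, and let $\mu_{n,j}$ and $\sigma_{n,j}^2$ in $(1)$ and
$(13)$ now be their ordinary means and variances. Assume that $(1)$
holds, that $\E Z_n^2=1$, and that
$\max_{j\le N_n}\sigma_{n,j}^2\to0$ in probability. Then
$\Law(Z_n)\Longrightarrow\N(0,1)$ if and only if $(11)$ holds and,
for every $\epsilon>0$,}
$$
\lim_{n\to\infty}\E\sum\nolimits_{j\le N_n}\int_{|x-\mu_{n,j}|>\epsilon}
(x-\mu_{n,j})^2\,\PP(X_{n,j}\in dx)=0.\eqno(15)
$$

{\sc Proof}. {\it ``Only if'' part}. The centered summands satisfy
(12) by Chebyshev's inequality. As in Lemma 5, we may assume along a
subsequence that almost surely $\max_{j\le N_n}\sigma_{n,j}^2\to0$
and $Q_n\Longrightarrow\N(V,U)$, where $\E\,\N(V,U)=\N(0,1)$.

The second moments $M_n=U_n+V_n^2$ and $M=U+V^2$ of these random laws
satisfy $\liminf M_n\ge M$ and $\E M_n=1=\E M$. Therefore
$\E|M_n-M|=2\E(M-M_n)^+\to0$, and along a further subsequence
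$M_n\to M$ almost surely. Weak convergence together with convergence
of second moments implies convergence of means. Hence
$(U_n,V_n)\to(U,V)$ almost surely.

On $\{U>0\}$ the sum in (15) tends to zero by the classical theorem of
Feller. On $\{U=0\}$ it does so because it is at most $U_n$. The sum
is dominated by the uniformly integrable $M_n$, so (15) holds. Lemma 4
gives (11).

{\it ``If'' part}. By Lemma 4 and (C) we may assume along a
subsequence that almost surely $(U_n,V_n)\to(U,V)$ and the sums in
(15) tend to zero for $\epsilon=1,\frac12,\ldots$ Here
$\E\,\N(V,U)=\N(0,1)$. Lindeberg's theorem (or Chebyshev's inequality,
if $U=0$) gives $Q_n\Longrightarrow\N(V,U)$. Taking expectations
completes the proof.

\smallskip

{\sc Remark 2}. Suppose that $m_n\to m$, where $m$ jumps from
$-\infty$ to $+\infty$ at a point $u_0\in(0,1]$. Then
$\tau_n\to1-u_0$, and (11) says that $U_n\to u_0$ in probability and
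$\Law(V_n)\Longrightarrow\N(0,1-u_0)$. For identically distributed
summands with a fixed positive mean this is the condition of Robbins.
Other profiles arise in equally simple models.

\smallskip

{\sc Example} (one change in the mean). Let $\eta_1,\eta_2,\ldots$ be
independent and identically distributed with mean $0$ and variance
$1$. Fix $a>0$ and put
$$
X_{n,j}=\frac{\eta_j+\I(j\le n)}{\sqrt{2n}},\ \ \ c_n=\sqrt{n/2}-a.
$$
With ordinary moments, $u_{n,k}=k/(2n)$ and
$v_{n,k}=a-(n-k)^+/\sqrt{2n}$. We have
$\sup_k\varepsilon_{n,k}\to0$: for large $k$ use the central limit
theorem, and for bounded $k$ both laws concentrate near $v_{n,k}$. So
(10) holds for arbitrary indexes. The profiles (9) with $\lambda=0$
converge to the profile equal to $-\infty$ on $[0,\frac12]$ and to $a$
on $(\frac12,\infty)$. The passage time is the minimum of $\frac12$
and the hitting time of the level $a$.

By Theorem 2$(iii)$ and the reflection principle,
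$\Law(Z_n)\Longrightarrow\N(0,1)$ if and only if
$$
\PP\big(N_n\ge2n(1-t)\big)\longrightarrow2\Phi\big(-a/\sqrt t\,\big),
\ \ \ 0<t<\tfrac12,
$$
and
$$
\PP\big(N_n\le n-y\sqrt{2n}\,\big)\longrightarrow
\Phi\big(\sqrt2(a-y)\big)-\Phi\big(-\sqrt2(a+y)\big),\ \ \ y>0.
$$
The two limits add up to one as $t\uparrow\frac12$ and
$y\downarrow0$, and such indexes exist. They fluctuate on the scale
$n$ above the change point and on the scale $\sqrt n$ below it. They
are neither relatively stable nor asymptotically normal.

\smallskip

{\sc Remark 3}. Condition (1) cannot be omitted. Put
$l_n=\lfloor n^{2/3}\rfloor$. In the example, replace $\I(j\le n)$ by
$+1$ for $j\le n+l_n$, by $-1$ for the next $l_n$ values of $j$, and
by $0$ afterwards. Take $c_n=\sqrt{n/2}$. For $N_n=2n$ the pairs
$(U_n,V_n)$ converge to $(1,0)$. If $N_n$ has the Poisson law with
mean $n$, then $U_n\to\frac12$ in probability and
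$\Law(V_n)\Longrightarrow\N(0,\frac12)$. In both cases $Z_n$ is
asymptotically standard normal. So no sequence of laws determined by
the summands and the centering can play the role of $T_{m_n}\delta$ in
(11).

\section{Random sums of random vectors}

Let the summands and the constants $c_n$ belong to $\R^d$, and define
the matrix $U_n$ and the vector $V_n$ through truncated moments, as
in Lemma 5. We show that, when the truncated means have nonnegative
coordinates, normal limits arise only from the one-dimensional
mechanism.

\smallskip

{\sc Theorem 5}. {\it Assume $(12)$, and let all coordinates of all
truncated means $\mu_{n,j}$ be nonnegative. Then
$\Law(Z_n)\Longrightarrow\N(0,I)$ if and only if $(14)$ holds, the
pairs $(U_n,V_n)$ are tight, and every limit point of their laws has
the form
$$
\Law\big(I-\tau ee^\top,\ W(\tau)e\big),\ \ \
\tau=\inf\{t\ge0:W(t)\ge m(1-t)\},\eqno(16)
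$$
where $e$ is a non-random unit vector with nonnegative coordinates and
$m$ is a profile with $\lambda=0$.}

\smallskip

{\sc Proof}. By (6), the laws (16) have the mixture $\N(0,I)$. So by
Lemma 5 it suffices to show that a limit pair $(U,V)$ with
$\E\,\N(V,U)=\N(0,I)$ has a law of the form (16).

Order matrices by nonnegative definiteness and vectors coordinatewise.
The points $(u_{n,k},v_{n,k})$ increase with $k$, so the support of
$(U,V)$ is totally ordered. Let $\Law(Z)=\N(0,I)$. For each unit
vector $\theta$ and each $c<\frac12$ we have
$\E\exp\{c(\theta^\top Z)^2\}<\infty$. This forces
$\theta^\top U\theta\le1$, and so $U\le I$ almost surely.

The main step is to find a non-random matrix $K$ of rank at most one
with $I-U\le K$ almost surely. If $U$ is constant, then
$\Law(V)=\N(0,I-U)$. The support of $V$ is a totally ordered linear
subspace, so its dimension is at most one, and we take $K=I-U$. Now
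assume that $U$ is not constant.

First, we bring the problem into the setting of Section 2. Add $0$ and
$I$ to the support of $U$, parametrize this totally ordered set by the
trace, and interpolate linearly in the gaps. We obtain a nondecreasing
Lipschitz family $\Sigma(u)$, $0\le u\le d$, with
${\rm tr}\,\Sigma(u)=u$ and $U=\Sigma({\rm tr}\,U)$. For $u>d$ put
$\Sigma(u)=uI/d$. Choose linearly independent vectors
$\theta_1,\ldots,\theta_d$ with positive coordinates outside the
kernels of the countably many non-zero matrices $\Sigma(u)-\Sigma(s)$
with rational $s<u$. Then each $\theta_i^\top\Sigma(u)\theta_i$ is
strictly increasing. Write $x^{(i)}=\theta_i^\top x$, let
$G=\Law({\rm tr}\,U,V)$, and put
$$
m_i(u)=\sup\{v^{(i)}:(s,v)\in{\rm supp}\,G,\ s<u\},\ \ \
\Omega_s^i=\{x:x^{(i)}>m_i(s+)\}.
$$
On the support of $G$ we have $m_i(u)\le v^{(i)}\le m_i(u+)$. Since
the support is totally ordered and the $\theta_i$ are positive, the
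condition $m_i(s+)<\infty$ does not depend on $i$. Put
$$
u_0={\rm ess\,inf}\ {\rm tr}\,U,\ \ \
u_1=\sup\{s\le d:\ m_1(s+)<\infty\}.
$$
Then $u_1\ge{\rm ess\,sup}\ {\rm tr}\,U>u_0$, and $\Omega_s^i$ is
empty for $u_1<s<d$.

Second, let $\rho$ be the unit mass at $(d,0)$ minus $G$, so that
$\M\rho=0$. For $s<d$ the measure $\rho_s$ vanishes on every
$\Omega_s^i$ by Lemma 1, and for $s\ge d$ it is zero. Let $E_r^i$ be
the event of Lemma 2 for the sets $\Omega_s^i$. The process
$\xi^{(i)}$ is a Wiener process with a strictly monotone non-random
clock. Hence, as in Theorem 1, $\PP_{u,v}(E_r^i)=0$ for
$(u,v)\in{\rm supp}\,G$ with $u>r$. For $r\in(u_0,u_1)$, Lemma 2
therefore gives $\rho_r(B)=\PP_{d,0}(\xi(r)\in B,\,E_r^i)$. The total
mass of $\rho_r$ is $\PP({\rm tr}\,U\le r)>0$, and $\rho_r$ vanishes
on $\Omega_r^j$. Thus, for all $i$ and $j$,
$$
\PP_{d,0}(E_r^i)>0,\ \ \text{ and }\ \ \xi^{(j)}(r)\le m_j(r+)<\infty
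\ \text{ almost surely on }E_r^i.\eqno(17)
$$

Third, we shift the paths. For a bounded measurable
$f:[0,d]\to\R^d$ put $h(s)=\int_s^d\Sigma'(y)f(y)dy$. By the
Cameron--Martin theorem, the laws of $\xi+ch$ and $\xi$ under
$\PP_{d,0}$ are equivalent for every $c>0$. If $h^{(i)}\le0$ on
$[r,u_1]$, then this shift maps $E_r^i$ into itself. By (17),
$\xi^{(j)}(r)+ch^{(j)}(r)\le m_j(r+)$ almost surely on $E_r^i$.
Letting $c\to\infty$ gives $h^{(j)}(r)\le0$. The same applies at every
point of $[r,u_1)$. So for all $r\in(u_0,u_1)$ and all $i,j$,
$$
h^{(i)}\le0\text{ on }[r,u_1]\ \ \text{ implies }\ \
h^{(j)}\le0\text{ on }[r,u_1].\eqno(18)
$$

We claim that $h^{(1)}(r)=0$ implies $h(r)=0$. Suppose at first that
$h^{(1)}\le0$ on $[r,d]$. By (18), all the $h^{(j)}$ are nonpositive
on $[r,u_1]$. If $h^{(j)}(r)<0$ for some $j$, redefine $f$ to be
$\theta_1$ on $[0,r)$. Then for $r'<r$ close to $r$ we have
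$h^{(j)}\le0$ on $[r',u_1]$ but $h^{(1)}(r')>0$, contrary to (18). So
$h(r)=0$. In general write $h=h_++h_-$, where $h_+$ and $h_-$ are
generated by $f\,\I(h^{(1)}>0)$ and $f\,\I(h^{(1)}\le0)$. Since
$h^{(1)}$ is Lipschitz and $h^{(1)}(d)=0$, we have
$h_+^{(1)}=\max\{h^{(1)},0\}$ and $h_-^{(1)}=\min\{h^{(1)},0\}$. The
case just treated applies to $-h_+$ and to $h_-$, which proves the
claim.

For constant $f$ the claim says that the range of $I-\Sigma(r)$ meets
the hyperplane $\{x^{(1)}=0\}$ only at zero. So this matrix has rank
at most one. Letting $r\downarrow u_0$, we see that
$K=I-\Sigma(u_0)$ is as required.

Finally, $0\le I-U\le K$ gives $U=I-\zeta ee^\top$ with a non-random
unit vector $e$ and a random $\zeta\in[0,1]$. Comparing second
moments, we get $\E VV^\top=\E\zeta\cdot ee^\top$. Hence $V=V'e$ with
a scalar $V'$, and $\E V'=0$. If $V'=0$ almost surely, then
$\zeta=0$, and (16) holds with $m\equiv-\infty$ and any $e$.
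Otherwise the support of $V$ contains two distinct comparable points,
so the sign of $e$ can be chosen to make its coordinates nonnegative.
The pair $(1-\zeta,V')$ then has a totally ordered support, which lies
on the curve of a profile with $\lambda=0$, defined as in (9). Its
mixture is $\N(0,1)$, and Theorem 1$(iii)$ gives (16). This completes
the proof.

\section{Non-centered random sums and variance-mean mixtures}

We return to real summands. Let $c_n=0$, and let $\mu_{n,j}$ and
$\sigma_{n,j}^2$ in (13) be the ordinary means and variances, assumed
finite. Condition (10) then follows from the random Lindeberg
condition of \cite{KZ}; see the proof of Theorem 4 there.

\smallskip

{\sc Theorem 6}. {\it Assume $(1)$ and $(10)$ with $c_n=0$. Let
$\alpha,\beta\in\R$, and let $U\ge0$ be a random variable. Then
$$
\Law(S_{n,N_n})\Longrightarrow\E\,\N(\beta+\alpha U,\,U)
$$
if and only if
$$
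\sum\nolimits_{j\le N_n}\sigma_{n,j}^2\Longrightarrow U\ \ \text{ and }\ \
\sum\nolimits_{j\le N_n}(\mu_{n,j}-\alpha\sigma_{n,j}^2)\longrightarrow\beta
\ \text{ in probability}.
$$}

{\sc Proof}. Put $\ell(u)=\beta+\alpha u$ and $H=\Law(U,\ell(U))$. The
two conditions together mean that $G_n\Longrightarrow H$. By the proof
of Theorem 2, it suffices to show that a limit point $G$ of $\{G_n\}$
with $\M G=\M H$ equals $H$. We may assume that $\lambda\ge|\alpha|$.
By Lemma 3, $G$ is carried by $\Gamma(m)$ for some profile $m$. Since
$c_n=0$, it is also carried by $\{v\ge-\lambda u\}$. Put $\rho=G-H$.

First, we find where $\rho_s$ vanishes. If $m(s+)<\ell(s)$, then by
(4) and Lemma 1 it vanishes on $(\ell(s),\infty)$. By Lemma 1 with
$\theta=-1$, it always vanishes on some left half-line. Its density is
$$
\int_{u>s}\frac1{\sqrt{2\pi(u-s)}}\exp\Big\{-\frac{(x-v)^2}{2(u-s)}\Big\}\,\rho(du,dv).
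$$
This density is real-analytic near $x_0$ unless $(s,x_0)$ is a limit
of points of ${\rm supp}\,\rho\cap\{u>s\}$. Indeed, if it is not such
a limit, then for some $\epsilon>0$ all these points satisfy
$u-s\ge\epsilon$ or $|v-x_0|\ge\epsilon$. The kernel is then uniformly
bounded for complex $x$ with $|x-x_0|<\epsilon/4$, because in the
second case ${\rm Re}\,(x-v)^2\ge\epsilon^2/2$. By analytic
continuation, $\rho_s$ vanishes on $(-\infty,\ell(s))$ whenever there
is no such limit point with $x_0<\ell(s)$. In particular, this is so
if $m(s+)\ge\ell(s)$.

Second, let $\Omega_s=(\ell(s),\infty)$ if $m(s+)<\ell(s)$, and
$\Omega_s=(-\infty,\ell(s))$ otherwise. For a path started at
$(u,\ell(u))$, the probability that $\xi(s)\in\Omega_s$ tends to
$\frac12$ as $s\uparrow u$. By Fatou's lemma and Blumenthal's zero-one
law, $\PP_{u,\ell(u)}(E_r)=0$ for $r<u$. So $H$ drops out of (3):
$$
\rho_r(B)=\int_{u>r}\PP_{u,v}\big(\xi(r)\in B,\ E_r\big)\,G(du,dv).\eqno(19)
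$$
Suppose that $G(u>0,\ v<\ell(u))>0$. By (4), for each point of
$\Gamma(m)$ in this set there is a rational $r\in(0,u)$ with
$m(s+)<\ell(s)$ on $(r,u)$. One such $r$ serves a set of points of
positive $G$-measure. From each of them, with positive probability,
the path stays below $\ell$ on $(r,u)$ and $\xi(r)$ is less than any
prescribed number. By (19), $\rho_r$ charges every left half-line,
which is impossible. Hence $v\ge\ell(u)$ for $G$-almost all points
with $u>0$.

Third, by the first step we may now take $\Omega_s=(-\infty,\ell(s))$
for all $s$, and (19) remains valid. Thus $\rho_0$ is nonnegative. It
is also absolutely continuous. The equality $\M\rho=0$ reads
$$
\rho_0+G(\{0\}\times\cdot\,)=H(\{0\}\times\cdot\,),
$$
and the right-hand side is concentrated at the point $\beta$. So
$\rho_0=0$, and $G(\{0\}\times\cdot\,)$ is concentrated at $\beta$.
Since $\PP_{u,v}(E_0)>0$ for $v>\ell(u)$, relation (19) shows that $G$
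is carried by the line $v=\ell(u)$. This line lies on the curve of a
profile, so $G=H$ by Theorem 1$(i)$. This proves the theorem.

\smallskip

{\sc Remark 4}. The absence of centering is essential in Theorem 6.
The standard normal law is the variance-mean mixture with $U=1$ and
$\alpha=\beta=0$, yet in the example of Section 4 it is the limit
although $U_n$ does not converge to $1$. Note also that coherency is a
hypothesis in Theorems 2 and 6. We have proved the necessity of a
Lindeberg-type condition only for normal limits.

\end{document}
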